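# EXACT RATES OF SOCIAL LEARNING AMONG MANY HYPOTHESES WITH PRUDENT AND NON-PRUDENT AGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we study how fast a sequence of Bayesian agents learns which of $K$ hypotheses is true when each agent, with probability $\xi$ and without being identified, ignores its predecessors. Wang and Djurić stated that the expected social belief in the true hypothesis tends to one. We show that this needs an identifiability condition, and that under this condition the convergence is exponential. Our main result is the exact exponent, for the worst true hypothesis and any $K$. It holds for observations with monotone likelihood ratios and a unimodality property, whenever $\xi$ is below an explicit threshold. If the likelihood ratios are also bounded and $\xi$ may depend on the agent, the optimal error probability of the $n$th agent is $\kappa/n$, with $\kappa$ explicit. For identifiable models on a finite alphabet, with no order assumption, we determine $\kappa$ within a factor of two.

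**Index Terms**— social learning, Bayesian learning, non-prudent agents, error exponents, Chernoff information

## 1. INTRODUCTION

In this paper, we quantify the speed of learning in the linear network of Wang and Djurić [1]. Agents choose among $K$ hypotheses in turn. A prudent agent uses its own observation and all earlier decisions, and a non-prudent agent uses its observation alone. Theorem 1 of [1] asserts that any fixed positive probability of non-prudent behavior drives the expected social belief in the truth to one. It gives no rate.

When all agents are prudent, they may herd on a wrong decision [2, 3, 4]. Conditions for learning with more than two hypotheses are studied in [5, 6, 7]. In [8, 9], herds are broken by agents who follow their own observations and whose identities are public.

The work closest to ours is that of Peres, Rácz, Sly and Stuhl [10], where the identities are hidden. For two hypotheses and symmetric binary observations, they prove that the optimal error probability is $\kappa/n$, and they compute $\kappa$. In [11], the same binary model is analyzed when the agents have wrong beliefs about the probabilities of non-prudent behavior. We take two ideas from [10]. The first is that the rate is set by the difficulty of telling a right herd from a wrong one. The second is to use different powers of the likelihood ratio on the two sides of a tie.

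Here, we treat any number of hypotheses, with constant or vanishing probabilities of non-prudent behavior. The new difficulty is that three or more hypotheses can remain nearly tied. While the agents herd on one of them, they conceal evidence that separates the others. We control such ties with a potential function obtained by a fixed-point argument. This gives the exact exponent for the ordered models of Theorem 2, which include Gaussian location models and the binomial model of [1], when the probability of non-prudent behavior is at most an explicit $\xi_0$.

Sections 2 and 3 introduce the model and the learning recursion. Section 4 contains the results, Section 5 the examples, and Section 6 the conclusions. The proofs are collected in the appendix.

## 2. PROBLEM STATEMENT

The hypotheses $\mathcal H_k$, $k\in\mathcal A=\{1,\dots,K\}$, $K\ge2$, have a uniform prior. Under $\mathcal H_k$, the observations $y_n$ are independent with law $\Phi_k$. These laws are distinct and have positive densities $\phi_k$ on a common space $\mathcal Y$. The social belief is $\pi_{k,n}=\mathbb P(\mathcal H_k\mid\alpha_{1:n})$, where $\alpha_n$ is the decision of agent $n$.

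Independently of everything else, agent $n$ is non-prudent with a known probability $\xi_n$. In that case it maximizes $\phi_k(y_n)$ over $k$. Otherwise it maximizes $\pi_{k,n-1}\phi_k(y_n)$. Ties go to the smallest index. We study
$$\varepsilon_n=\max_k\,(1-\mathbb E_k\pi_{k,n})$$
as a function of $\Lambda_n=\sum_{m\le n}\xi_m$, where $\mathbb E_k$ is expectation under $\mathcal H_k$. The assertion of [1] is that $\varepsilon_n\to0$ when $\xi_n\equiv\xi>0$.

Let $q_k(b)$ be the probability under $\mathcal H_k$ that a non-prudent agent decides $b$. Each result will use some of the following conditions.

- **(I)** The vectors $q_1,\dots,q_K$ are distinct.
- **(B)** The ratios $\phi_k/\phi_j$ are bounded.
- **(M)** $\mathcal Y\subset\mathbb R$, and $\phi_k/\phi_j$ is nondecreasing for $j<k$. Moreover, for each $b$, the map $k\mapsto q_k(b)$ is nondecreasing on $k\le b$ and nonincreasing on $k\ge b$.

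The second part of (M) follows from the first if non-prudent agents use every decision. Indeed, their decision is nondecreasing in $y$. For $k<b$, the inequality $\phi_{k+1}\ge\phi_k$ holds where they decide $k+1$, and hence also where they decide $b$. The case $k>b$ is symmetric.

## 3. THE BAYESIAN LEARNING

To a decision history $h$ of positive probability we attach the vector $p=p(h)$ with $p_k=\mathbb P_k(h)>0$. It is proportional to the social belief. We call any index of a largest coordinate a *leader*, and we write $p_{(2)}$ for the second largest coordinate, counted with multiplicity.

Let $s_k^p$ be the law of a prudent decision under $\mathcal H_k$. If the next agent is non-prudent with probability $\xi$, the action likelihood is
$$Q_k^p=\xi q_k+(1-\xi)s_k^p .$$
Decision $b$ replaces each $p_k$ by $p_kQ_k^p(b)$. When the prudent agents herd on $a$, the action likelihood becomes
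$$G_k^a=\xi q_k+(1-\xi)e_a ,$$
where $e_a$ is the $a$th unit vector.

Put $g_\ell(x,y)=\ell x+(1-\ell)y-x^\ell y^{1-\ell}$. For probability vectors with a common support, let
$$F(\ell;P,Q)=\sum_b g_\ell(P(b),Q(b))=1-\sum_bP(b)^\ell Q(b)^{1-\ell}.$$
Decisions of probability zero are omitted from all sums. Define
$$\psi^a_{jk}(\ell;\xi)=\frac{F(\ell;G_j^a,G_k^a)}{\xi}=\sum_{b\ne a}g_\ell(q_j(b),q_k(b))+\frac{g_\ell(G_j^a(a),G_k^a(a))}{\xi}. \tag{1}$$
The last term is $O(\xi)$, and we drop it at $\xi=0$. Our rates are expressed through
$$c(\xi)=\min_{a\ne j}\max_{0\le\ell\le1}\psi^a_{aj}(\ell;\xi),\qquad E(\xi)=-\frac{\log(1-\xi c(\xi))}{\xi}, \tag{2}$$
with $E(0)=c(0)$. Thus $\xi E(\xi)$ is the least Chernoff information [12] between a right herd $G_a^a$ and a wrong herd $G_j^a$. Under (I), $c(\xi)>0$.

Under (M), let $\mathcal S$ be the finite family of sets $\{\phi_i>\phi_h\}$ and $\{\phi_i\ge\phi_h\}$, $h<i$. For $j<k$, let
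$$\delta_{jk}=\min_{S\in\mathcal S}\,[\Phi_k(S)-\Phi_j(S)],\qquad L_{jk}=\max\{D(q_j\|q_k),D(q_k\|q_j)\},$$
where $D$ is the Kullback–Leibler divergence.

The members of $\mathcal S$ are upper sets of $\mathcal Y$ with probability strictly between zero and one, so $\delta_{jk}>0$. They are nested, so $\mathcal S$ is closed under unions and intersections. In particular, for $1\le m<K$, it contains the set $W_m$ on which the non-prudent decision exceeds $m$. Hence (M) implies (I). Our threshold is
$$\xi_0=\min\Big\{\frac13,\ \min_{j<k}\frac{\delta_{jk}^2}{L_{jk}}\Big\}>0. \tag{3}$$

## 4. THE ANALYSIS

We first give a corrected and quantitative form of the theorem of [1].

**Theorem 1.** *Under (I), if $\xi_n\equiv\xi\in(0,1)$, there are $A,r>0$ such that*
$$e^{-n\xi E(\xi)-o(n)}\le\varepsilon_n\le Ae^{-rn}.$$
*Under (B), for any sequence $(\xi_n)$, the convergence $\varepsilon_n\to0$ requires both (I) and $\Lambda_n\to\infty$.*

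Our main result identifies models in which the lower bound gives the true exponent.

**Theorem 2.** *Assume (M). Let $\xi_n\to\xi$, $\Lambda_n\to\infty$, and $\xi_n\le\xi_0$ for all large $n$. If $\xi=0$, assume also (B). Then*
$$\lim_{n\to\infty}\frac{-\log\varepsilon_n}{\Lambda_n}=E(\xi).$$
*In particular, for constant $\xi\in(0,\xi_0]$,*
$$\min_k\mathbb E_k\pi_{k,n}=1-e^{-n\xi E(\xi)+o(n)}.$$

For models without an order, define
$$c_\flat=\min_{a\ne j}\max_{0\le\ell\le1/2}\psi^a_{aj}(\ell;0).$$
Concavity in $\ell$ gives $c(0)/2\le c_\flat\le c(0)$.

**Theorem 3.** *Let $\mathcal Y$ be finite and assume (I). If $\xi_n\to0$ and $\Lambda_n\to\infty$, then*
$$c_\flat\le\liminf_{n\to\infty}\frac{-\log\varepsilon_n}{\Lambda_n}\le\limsup_{n\to\infty}\frac{-\log\varepsilon_n}{\Lambda_n}\le c(0).$$

*Proof:* The three theorems are proved in the appendix. The upper bounds on $\varepsilon_n$ come from potentials that dominate $p_{(2)}$ and contract at each step. The lower bounds come from histories along which one herd persists. □

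Non-prudent agents speed up learning but make errors of their own. Let $\theta$ be the true index and $\omega=1-K^{-1}\sum_kq_k(k)>0$ the error probability of a non-prudent agent. The best balance between the two effects is measured by
$$\kappa=\inf_{(\xi_n)}\limsup_{n\to\infty}\ n\,\mathbb P(\alpha_n\ne\theta).$$

**Corollary 1.** *Under (M) and (B), $\kappa=\omega/c(0)$. For finite $\mathcal Y$ under (I),*
$$\omega/c(0)\le\kappa\le\omega/c_\flat\le2\omega/c(0).$$

For two hypotheses and symmetric binary observations, $\omega/c(0)$ is the constant found in [10].

## 5. EXAMPLES

Condition (I) cannot be omitted from the theorem of [1]. On four symbols, take
$$\phi_1=(.4,.4,.1,.1),\quad\phi_2=(.1,.1,.4,.4),\quad\phi_3=(.3,.2,.3,.2),\quad\phi_4=(.2,.3,.2,.3).$$
These laws are distinct, but $q_3=q_4=(\frac12,\frac12,0,0)$. By Theorem 1, $\varepsilon_n\not\to0$ for every choice of $(\xi_n)$.

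Gaussian observations with distinct means and a common variance satisfy (M) when the means are listed in increasing order. Theorem 2 therefore gives their exponent for every $K$ and every constant $\xi\in(0,\xi_0]$.

The experiment in [1] specifies binomial observations with six trials and success probabilities $0.4,0.5,0.6,0.7$. In this order, and rounded,
$$\begin{pmatrix}q_1\\q_2\\q_3\\q_4\end{pmatrix}=\begin{pmatrix}.5443&.2765&0&.1792\\.3438&.3125&0&.3438\\.1792&.2765&0&.5443\\.0705&.1852&0&.7443\end{pmatrix}.$$
Conditions (M) and (B) hold, and (3) gives $\xi_0\approx0.11$. This covers the three positive values $\xi=0.02,\ 0.05,\ 0.1$ used in [1]. The corresponding exponents $\xi E(\xi)$ are about $2.8\times10^{-4}$, $7.1\times10^{-4}$ and $1.4\times10^{-3}$. Also $c(0)\approx0.0139$ and $\omega\approx0.600$, so $\kappa\approx43$.

## 6. CONCLUSIONS

We showed that learning with a constant fraction of non-prudent agents is exponentially fast under (I), and that it can fail without (I). For ordered models satisfying (M), with any number of hypotheses, we found the exact exponent for $\xi\le\xi_0$. With bounded likelihood ratios, we also found the optimal constant in the $1/n$ law for the decision error. We have not determined the exact exponent for $\xi>\xi_0$, or the exact constant for unordered models with $c_\flat<c(0)$.

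## 7. APPENDIX

We begin with some elementary facts, then prove six lemmas, and finally prove the theorems.

Let $Z_n=\sum_hp_{(2)}(h)$, where the sum is over histories of length $n$. Writing $|p|=\sum_kp_k$, we have $1-\mathbb E_k\pi_{k,n}=\sum_hp_k(|p|-p_k)/|p|$. Each summand is at most $(K-1)p_{(2)}$, and it is at least $p_{(2)}/K$ when $k$ is ranked second. Hence
$$Z_n/K^2\le\varepsilon_n\le KZ_n. \tag{4}$$

For a function $V$ of $p$, let
$$\mathcal TV(p)=\sum_bV\big((p_kQ_k^p(b))_k\big).$$
Let $\mathcal P_T$ be the set of probability vectors supported in $T\subset\mathcal A$. For $\lambda\in\mathcal P_{\mathcal A}$, the monomial $p^\lambda=\prod_kp_k^{\lambda_k}$ satisfies
$$\mathcal Tp^\lambda=M_p(\lambda)\,p^\lambda,\qquad M_p(\lambda)=\sum_b\prod_kQ_k^p(b)^{\lambda_k}\le1.$$
The function $M_p$ is convex.

For $0<\ell<1$, direct integration gives
$$\frac{g_\ell(x,y)}{\ell(1-\ell)}=\int_0^1\big[(ty-x)_+t^{\ell-2}+(tx-y)_+t^{-1-\ell}\big]dt. \tag{5}$$
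Summing over decisions gives a representation that is standard for $f$-divergences (see [13]):
$$\frac{F(\ell;P,Q)}{\ell(1-\ell)}=\int_0^1\big[H^+(t)t^{\ell-2}+H^-(t)t^{-1-\ell}\big]dt, \tag{6}$$
where $H^+(t)=\max_S[tQ(S)-P(S)]$ and $H^-(t)=\max_S[tP(S)-Q(S)]$, with $S\subset\mathcal A$.

Let $\|\cdot\|$ denote total variation distance. We have $H^\pm(t)\ge(\|P-Q\|-1+t)_+$. Also, the integral in (6) is convex in $\ell$, and its endpoint values are the two divergences. Therefore
$$\|P-Q\|^2\le\frac{F(\ell;P,Q)}{\ell(1-\ell)}\le\max\{D(P\|Q),D(Q\|P)\}. \tag{7}$$
Bounding both powers of $t$ in (5) by $t^{-2}$ gives the Cartwright–Field inequality
$$g_\ell(x,y)\le\ell(1-\ell)\frac{(x-y)^2}{2\min(x,y)}. \tag{8}$$

**Lemma 1.** *Let $a$ be a leader, scale $p$ so that $p_a=1$, and let $N$ be the set of observations on which the prudent decision is not $a$. Put $\Delta=\min_{j\ne k}\|q_j-q_k\|$. Then some $b\ne a$ satisfies*
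$$p_b\|Q_a^p-Q_b^p\|\ge(1-\xi)\Delta\,\Phi_a(N)/K^2.$$

*Proof:* Since $q_b(b)\ge q_a(b)$, we have $\|Q_a^p-Q_b^p\|\ge(1-\xi)[s_b^p(b)-s_a^p(b)]$. Choose $i\ne a$ with $s_a^p(i)\ge\Phi_a(N)/K$. Using $\|\Phi_i-\Phi_a\|\ge\Delta$, we get
$$\begin{aligned}\sum_bp_b[s_b^p(b)-s_a^p(b)]&=\int\big(\max_kp_k\phi_k-\phi_a\big)+\sum_b(1-p_b)s_a^p(b)\\&\ge(\Delta-1+p_i)_++(1-p_i)s_a^p(i)\ \ge\ \Delta s_a^p(i).\end{aligned}$$
The term $b=a$ on the left is zero, and the claim follows. □

The next two lemmas handle ties among many hypotheses. Let $\Gamma_a\subset\mathcal P_{\mathcal A}\setminus\{e_a\}$, $a\in\mathcal A$, be compact convex sets, and put $\Gamma_a^+=\operatorname{conv}(\Gamma_a\cup\{e_a\})$. We call the family *admissible* if:

- **(a)** for all $j\ne a$, $\Gamma_a$ meets the edge joining $e_a$ and $e_j$;
- **(b)** for every $S\subset\mathcal A$ with $|S|\ge2$, there is a point $\lambda_S\in\mathcal P_S\cap\bigcap_{a\in S}\Gamma_a^+$.

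In our applications, $\Gamma_a$ consists of exponents of monomials that contract while $a$ leads.

**Lemma 2.** *For an admissible family and any $T$ with $|T|\ge2$, there are a vector $\mu\ge0$ supported in $T$ and a number $s\ge0$ such that $\mu-se_a\in\Gamma_a$ for all $a\in T$.*

*Proof:* We first show that every $\lambda\in\mathcal P_{\mathcal A}$ lies in $\Gamma_a^+$ for some $a$ in its support $S$. This is clear if $|S|=1$ or $\lambda=\lambda_S$. Otherwise, extend the ray from $\lambda_S$ through $\lambda$ to a point $\lambda'$ of the relative boundary of $\mathcal P_S$. By induction on $|S|$, $\lambda'\in\Gamma_a^+$ for some $a\in S$. Convexity then gives $\lambda\in\Gamma_a^+$.

Now work in the coordinates of $T$, and write $\mu_{-a}$ for $\mu$ with coordinate $a$ deleted. The set $X_a=\{\lambda_{-a}:\lambda\in\Gamma_a\cap\mathcal P_T\}$ is compact and convex and does not contain zero. By (a), it meets every ray of the nonnegative orthant. Thus the closed sets $[0,1]X_a$ and $[1,\infty)X_a$ cover the orthant and intersect in $X_a$. Define the continuous function
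$$z_a(\mu)=\operatorname{dist}(\mu_{-a},[0,1]X_a)-\operatorname{dist}(\mu_{-a},[1,\infty)X_a).$$
It vanishes exactly when $\mu_{-a}\in X_a$. It is nonnegative when $|\mu_{-a}|\ge1$, and nonpositive when $\mu\in\Gamma_a^+\cap\mathcal P_T$.

Put $\mu=(1+s)\nu$ for $(\nu,s)\in\mathcal P_T\times[0,1]$. Kakutani's fixed-point theorem gives a pair for which $\nu$ maximizes $\nu'\cdot z(\mu)$ over $\nu'\in\mathcal P_T$, and $s$ minimizes $s'\,\nu\cdot z(\mu)$ over $s'\in[0,1]$. Let $z^*=\nu\cdot z(\mu)=\max_az_a(\mu)$.

If $z^*>0$, then $s=0$ and $z_a(\nu)>0$ throughout the support of $\nu$. This contradicts the first paragraph. If $z^*<0$, then $s=1$ and $|\mu|=2$. For a smallest coordinate $a$ we then have $|\mu_{-a}|\ge1$, so $z_a(\mu)\ge0$, again a contradiction.

Hence $z^*=0$, and $z_a(\mu)=0$ on the support of $\nu$. Off the support, $|\mu_{-a}|\ge1$, so $z_a(\mu)=0$ there too. Thus $\mu_{-a}\in X_a$ for all $a\in T$. Since $\mu-se_a$ has total mass one, it belongs to $\Gamma_a$. □

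**Lemma 3.** *Fix an admissible family, $c'>0$ and $\eta\in(0,1)$. There is a function $V\ge p_{(2)}$, not depending on $\xi$, such that*
$$\mathcal TV(p)\le\big(1-(1-\eta)^2c'\xi\big)V(p) \tag{9}$$
*whenever $p$ has a leader $a$ with $M_p\le1-c'\xi$ on $\Gamma_a$.*

*Proof:* For each $T$ with $|T|\ge2$, take $\mu,s$ from Lemma 2 and set
$$\lambda^{T,a}=(1-\eta)(\mu-se_a)+\frac{\eta}{|T|}\sum_{i\in T}e_i,\qquad V_T(p)=\min_{a\in T}p^{\lambda^{T,a}}.$$
The minimum is attained at any $a$ that maximizes $p_a$ over $T$. All exponents on $T$ are at least $\gamma=\eta/K$. Since $V_T$ is a minimum of monomials, $\mathcal TV_T\le V_T$ everywhere. If $T$ contains the leader $a$ in the statement, convexity of $M_p$ gives
$$\mathcal TV_T(p)\le M_p(\lambda^{T,a})V_T(p)\le(1-(1-\eta)c'\xi)V_T(p). \tag{10}$$

We now choose weights that make the other sets negligible. By homogeneity, take $p_a=1$. For $T\not\ni a$, let $p_j$ be the largest and $x$ the smallest coordinate in $T$. Then
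$$V_T\le p_j^{1-\gamma}x^\gamma\le1,\qquad V_{\{a,j\}}\ge p_j^{1-\gamma},\qquad V_{T\cup\{a\}}\ge x.$$
Consequently, for any $\tau>0$, either $V_T\le\tau V_{\{a,j\}}$ or $V_T\le\tau^{-1/\gamma}V_{T\cup\{a\}}$, according as $x^\gamma\le\tau$ or not. Define
$$w_2=1,\qquad\tau_r=\frac{\eta}{2^Kw_r},\qquad w_{r+1}=\frac{2^Kw_r}{\eta\,\tau_r^{1/\gamma}},\qquad V=\sum_{|T|\ge2}w_{|T|}V_T.$$
With $\tau=\tau_{|T|}$, both alternatives give $w_{|T|}V_T\le\eta2^{-K}V$. The sets containing $a$ therefore contribute at least $(1-\eta)V$, and (10) yields (9). Finally, the term of the two largest coordinates is at least $p_{(2)}$. □

We next prepare the ordered case. Assume (M) and fix $j<k$. Restricting the sets in (6) to thresholds, define for $0<t<1$
$$u^a(t)=\max_{0\le m\le K}\Big[tq_k(>m)-q_j(>m)-\tfrac{1-\xi}{\xi}(1-t)\mathbf 1_{m<a}\Big],$$
$$v^a(t)=\max_{0\le m\le K}\Big[tq_j(\le m)-q_k(\le m)-\tfrac{1-\xi}{\xi}(1-t)\mathbf 1_{m\ge a}\Big],$$
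$$f^a_{jk}(\ell;\xi)=\ell(1-\ell)\int_0^1\big[u^a(t)t^{\ell-2}+v^a(t)t^{-1-\ell}\big]dt.$$
Here $q_k(>m)=\sum_{b>m}q_k(b)$. The first bracket equals $\xi^{-1}[tG_k^a(>m)-G_j^a(>m)]$, and the second is its mirror image. At $\xi=0$, thresholds with a nonzero indicator are excluded.

The functions $u^a,v^a$ take values in $[0,1]$ and vanish near $t=0$, uniformly in $\xi$. By dominated convergence, $f^a_{jk}$ is continuous in $\xi$, uniformly in $\ell$.

**Lemma 4.** *Assume (M) and $0<\xi\le\xi_0$. For every $p$ with leader $a$, all $j<k$ and all $\ell$,*
$$F(\ell;Q_j^p,Q_k^p)\ge\xi f^a_{jk}(\ell;\xi).$$

*Proof:* Let $U_m$ be the set on which the prudent decision exceeds $m$. By (M), it is an upper set, as is $W_m$. There are two cases.

First, suppose that $U_m\subset W_m$ for all $m\ge a$, and $U_m\supset W_m$ for all $m<a$. Take a threshold $m$ whose bracket in $u^a(t)$ is positive. If $m\ge a$, then $t\Phi_k(W_m)>\Phi_j(W_m)$. Since $U_m$ is an upper subset of $W_m$, it follows that $t\Phi_k(U_m)-\Phi_j(U_m)\ge0$. If $m<a$, then $\Phi_j(U_m^c)\ge\Phi_k(U_m^c)$ gives $t\Phi_k(U_m)-\Phi_j(U_m)\ge t-1$. In both situations,
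$$tQ_k^p(>m)-Q_j^p(>m)\ge tG_k^a(>m)-G_j^a(>m).$$
Thus $H^+\ge\xi u^a$ for the pair $(Q_j^p,Q_k^p)$. Symmetrically, $H^-\ge\xi v^a$, and (6) gives the claim.

Second, suppose that one of the inclusions fails at some $1\le m<K$. A prudent agent can choose $b$ only where $\phi_b\ge\phi_a$. Since upper sets are nested, we have either
$$W_m\subset U_m\subset\bigcup_{b>a}\{\phi_b\ge\phi_a\}\qquad\text{or}\qquad\bigcap_{b<a}\{\phi_a>\phi_b\}\subset U_m\subset W_m.$$
So $U_m$ lies between two members of $\mathcal S$. As $\phi_k-\phi_j$ changes sign once, $\Phi_k(U_m)-\Phi_j(U_m)\ge\delta_{jk}$. The same bound holds for $W_m$, and hence $\|Q_j^p-Q_k^p\|\ge\delta_{jk}$. By (7), (3) and (6),
$$F(\ell;Q_j^p,Q_k^p)\ge\ell(1-\ell)\delta_{jk}^2\ge\xi\ell(1-\ell)L_{jk}\ge\xi F(\ell;q_j,q_k)\ge\xi f^a_{jk}(\ell;\xi).\quad\square$$

**Lemma 5.** *Assume (M) and $0\le\xi\le1/3$. The sets*
$$\Gamma_a=\operatorname{conv}\{\ell e_j+(1-\ell)e_k:\ j<k,\ f^a_{jk}(\ell;\xi)\ge c(\xi)\}$$
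*form an admissible family.*

*Proof:* Write $c=c(\xi)$. The sets are compact and contain no vertex, because each $f^a_{jk}$ is continuous and vanishes at $\ell=0,1$. We establish four properties.

(i) The function $f^a_{jk}$ does not decrease when $j$ is lowered or $k$ is raised. This holds because $q_k(>m)$ is nondecreasing in $k$.

(ii) For $a<a'$, the function $(f^{a'}_{jk}-f^a_{jk})/[\ell(1-\ell)]$ is nondecreasing in $\ell$. Indeed, $u^{a'}\le u^a$ and $v^{a'}\ge v^a$, while $t^{\ell-2}$ decreases and $t^{-1-\ell}$ increases with $\ell$.

(iii) If $a-1\le j<k\le a+1$, then $f^a_{jk}=\psi^a_{jk}$. To see this, note that $q_k(b)/q_j(b)$ is nondecreasing on the common support. By (M), it is at most one for $b<a$ and at least one for $b>a$. Passing from $q$ to $G^a$ changes only the ratio at $b=a$, which moves toward one, or equals one if $q_j(a)=0$. The ratio is therefore still nondecreasing, and the maxima in (6) are attained at thresholds. The case $\xi=0$ follows by continuity.

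(iv) If $j<a<k$, then $f^a_{jk}(\frac12;\xi)\ge c$. For $i=a\pm1$, let
$$h_i=\psi^a_{ai}(\tfrac12;0)=\tfrac12\sum_{b\ne a}\big(\sqrt{q_a(b)}-\sqrt{q_i(b)}\big)^2.$$
Concavity gives $\psi^a_{ai}(\ell;0)\le2\max(\ell,1-\ell)h_i$. The Cauchy–Schwarz inequality gives $(q_a(a)-q_i(a))^2\le8h_i$. By (8) and $\xi\le1/3$, the last term of (1) for the pair $(a,i)$ is then at most
$$4\ell(1-\ell)h_i\,\frac{\xi}{1-\xi}\le2\min(\ell,1-\ell)h_i.$$
Adding the two bounds shows that $c\le2h_i$. For $b\ne a$, (M) places $q_a(b)$ between $q_{a-1}(b)$ and $q_{a+1}(b)$. Together with (i) and (iii), this gives
$$f^a_{jk}(\tfrac12;\xi)\ge\psi^a_{a-1,a+1}(\tfrac12;0)\ge h_{a-1}+h_{a+1}\ge c.$$

Condition (a) follows from (i), (iii) and the definition of $c$. For (b), let $j=\min S$ and $k=\max S$. Write $f^a=f^a_{jk}(\cdot\,;\xi)$ and $J_a=\{\ell:f^a(\ell)\ge c\}$. The sets $J_j$ and $J_k$ are nonempty by (i) and (iii). We can take $\lambda_S=\ell^*e_j+(1-\ell^*)e_k$ provided that
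$$\min J_j\le\ell^*\le\max J_k\quad\text{and}\quad\ell^*\in J_a\ \text{ for all }j<a<k.$$

If $\min J_j\le\frac12\le\max J_k$, then $\ell^*=\frac12$ works by (iv).

Suppose that $\min J_j>\frac12$, and take $\ell^*=\min J_j$. For $j<a<k$, we have $f^a(\frac12)\ge c>f^j(\frac12)$, so (ii) gives $f^a(\ell^*)\ge f^j(\ell^*)\ge c$. If $\ell'=\max J_k$ were smaller than $\ell^*$, we would have $f^k(\ell')\ge c>f^j(\ell')$. Then (ii) would put $\ell^*$ in $J_k$, a contradiction.

The remaining case, $\max J_k<\frac12$, is symmetric. □

**Lemma 6.** *Assume (I), $\xi_n\to\xi\in[0,1)$, $\Lambda_n\to\infty$ and $\varepsilon_n\to0$. If $\xi=0$, assume also (B). Then $\varepsilon_n\ge e^{-(E(\xi)+o(1))\Lambda_n}$.*

*Proof:* Let $(a,j)$ attain the minimum in (2), and let $B=\{b\ne a:q_a(b)>0\}$. Write $d(x,y)=x\log(x/y)-x+y$. For $\rho\in(0,\infty)^B$ with $\xi|\rho|<1$, set
$$d_i(\rho)=\sum_{b\in B}d(\rho_b,q_i(b))+\xi^{-1}d\big(1-\xi|\rho|,\,1-\xi q_i(B)\big),$$
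omitting the last term if $\xi=0$. Each $d_i$ is convex, and each $d_i-d_a$ is affine.

Let $\ell$ be the maximizer in (2). If $\xi>0$, let $\xi\rho^0$ be the restriction to $B$ of the probability vector proportional to $(G_a^a)^\ell(G_j^a)^{1-\ell}$. If $\xi=0$, let $\rho^0=q_a^\ell q_j^{1-\ell}$ on $B$. Substitution gives $\ell d_a(\rho^0)+(1-\ell)d_j(\rho^0)=E(\xi)$. Stationarity in $\ell$ gives $d_a(\rho^0)=d_j(\rho^0)$, so both equal $E(\xi)$.

At $\rho^1=q_a|_B$, we have $d_a=0<d_i$ for all $i\ne a$. On the segment from $\rho^0$ to $\rho^1$, convexity gives $d_a\le E(\xi)$. Fix $\eta>0$, and move slightly beyond the last point of the segment where $\min_{i\ne a}(d_i-d_a)=0$. We obtain a vector $\rho$ and an index $i^*\ne a$ with
$$d_a(\rho)<d_i(\rho)\ \text{ for all }i\ne a,\qquad d_{i^*}(\rho)\le E(\xi)+\eta.$$
Abbreviate $d_i=d_i(\rho)$, and choose $0<\sigma<\eta$ with $6\sigma\le\min_{i\ne a}(d_i-d_a)$.

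Call $\min_{i\ne a}\log(p_a/p_i)$ the *margin*. There is an $R>0$ such that, for large $n$, a margin of at least $R$ implies
$$|\log(Q_i^p(b)/G_i^a(b))|\le\sigma\xi_n\quad\text{for all }i\text{ and all }b\in B\cup\{a\}, \tag{11}$$
where both laws are formed with $\xi_n$. Under (B), the two laws coincide for large $R$. If $\xi>0$, (11) follows because $s_i^p\to e_a$ uniformly as the margin grows, while the $G_i^a(b)$ are bounded away from zero.

For $m>n_0$, with $n_0$ large, draw independent decisions $x_m$ from the laws $r_m$ given by $r_m(b)=\xi_m\rho_b$ on $B$ and $r_m(a)=1-\xi_m|\rho|$. The variable $Y_{i,m}=\log(r_m(x_m)/G_i^a(x_m))$ has mean $\xi_m(d_i+o(1))$ and variance at most $C\xi_m$. Put $\Lambda'_n=\Lambda_n-\Lambda_{n_0}$.

The Hájek–Rényi inequality [14] states that partial sums $S_n$ of independent centered variables with variances $v_m$ satisfy $\mathbb P(\exists n:|S_n|\ge b_n)\le\sum_mv_m/b_m^2$, for positive nondecreasing $b_m$. For $b_m=R'+\sigma\Lambda'_m$, this bound is at most $C/(\sigma R')$. We can therefore fix $R'$ so that, for every large $n_0$, with probability at least $1/2$,
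$$\Big|\sum_{n_0<m\le n}Y_{i,m}-d_i\Lambda'_n\Big|\le R'+2\sigma\Lambda'_n\quad\text{for all }i\text{ and all }n>n_0. \tag{12}$$

Since $\varepsilon_n\to0$, for large $n_0$ some history $h_0$ of length $n_0$ has margin at least $R+2R'$. Extend it by a sequence satisfying (12). By induction on $n$, using (11), the margin stays at least $R$ and
$$\Big|\log\frac{p_i(h_0,x_{n_0+1:n})}{p_i(h_0)\prod_{n_0<m\le n}r_m(x_m)}+d_i\Lambda'_n\Big|\le R'+3\sigma\Lambda'_n.$$
Along these histories $p_{(2)}\ge p_{i^*}$. Summing over them gives
$$Z_n\ge\tfrac12\,p_{i^*}(h_0)\,e^{-R'-(E(\xi)+4\eta)\Lambda'_n}.$$
Now use (4) and let $\eta\to0$. □

**Proof of Theorem 1:** Let $V=\sum_{j<k}\sqrt{p_jp_k}\ge p_{(2)}$. By (7),
$$V-\mathcal TV\ge\tfrac14\sum_{j<k}\sqrt{p_jp_k}\,\|Q_j^p-Q_k^p\|^2. \tag{13}$$
Scale a leader to $p_a=1$, and let $j$ be ranked second, so that $V\le K^2\sqrt{p_j}\le K^2$. By mutual absolute continuity, there is an $\eta>0$ such that $\Phi_a(N)<\eta$ implies $\max_i\Phi_i(N)\le\xi\Delta/2$, for every measurable $N$.

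Take $N$ as in Lemma 1. If $\Phi_a(N)<\eta$, then $\|s_a^p-s_j^p\|\le\xi\Delta/2$, and so $\|Q_a^p-Q_j^p\|\ge\xi\Delta/2$. Otherwise, Lemma 1 bounds one term of (13) below by a positive constant. In both cases $\mathcal TV\le e^{-r}V$, with $r>0$ independent of $p$. Iterating and using (4) gives the upper bound. Lemma 6 then gives the lower bound.

For the last statement we use the familiar freezing argument (see [4, 10]). Assume (B) and $\varepsilon_n\to0$. By martingale convergence, $\pi_{a,n}\to1$ almost surely under $\mathcal H_a$, so the prudent agents eventually herd on $a$. If $q_j=q_a$ for some $j\ne a$, the ratio $p_j/p_a$ is then constant and positive. If $\sum_n\xi_n<\infty$, then eventually every agent decides $a$, and each such decision multiplies $p_j/p_a$ by at least $1-\xi_n$. In either case the ratio does not tend to zero, a contradiction. □

**Proof of Theorem 2:** Take the family of Lemma 5 at the limit value $\xi$, and fix $0<c'<c(\xi)$. For all large $n$, Lemma 4, the continuity of $f^a_{jk}$ in $\xi$, and the convexity of $M_p$ give $M_p\le1-c'\xi_n$ on $\Gamma_a$, for every $p$ with leader $a$. This is trivial when $\xi_n=0$. By Lemma 3, for some $n_0$ and $A$,
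$$Z_n\le A\prod_{n_0<m\le n}\big(1-(1-\eta)^2c'\xi_m\big).$$
Take logarithms, divide by $\Lambda_n$, and use (4). Letting $n\to\infty$, and then $\eta\to0$ and $c'\to c(\xi)$, gives $\liminf(-\log\varepsilon_n)/\Lambda_n\ge E(\xi)$. Lemma 6 gives the matching bound. □

**Proof of Theorem 3:** Define the nonnegative concave functions
$$\chi_b(\lambda)=\sum_i\lambda_iq_i(b)-\prod_iq_i(b)^{\lambda_i},$$
with $\chi_b=0$ if non-prudent agents never decide $b$. Let $\Gamma_a=\{\lambda:\sum_{b\ne a}\chi_b(\lambda)\ge c_\flat\}$. For each $j\ne a$, this set contains a point $\ell_{aj}e_a+(1-\ell_{aj})e_j$ with $\ell_{aj}\le\frac12$. Thus (a) holds. Put
$$\zeta_a(\lambda)=\sum_{j\ne a}\frac{\lambda_j}{1-\ell_{aj}}.$$
Within the simplex, convexity gives $\{\zeta_a=1\}\subset\Gamma_a$ and $\{\zeta_a\le1\}\subset\Gamma_a^+$.

To verify (b), choose $a\in S$ and $\lambda^*\in\Gamma_a\cap\mathcal P_S$ that jointly maximize $\chi_a(\lambda^*)$, and call the maximum $\chi^*$. Let $b\in S$. If $\chi_b(\lambda^*)\le\chi^*$, then $\sum_{i\ne b}\chi_i(\lambda^*)\ge\sum_{i\ne a}\chi_i(\lambda^*)$, so $\lambda^*\in\Gamma_b$.

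Suppose instead that $\chi_b(\lambda^*)>\chi^*$. The number $q_i(b)$ is largest at $i=b$. Let $j\in S\setminus\{b\}$ minimize it. Moving all weight to $b$ and $j$ while preserving $\sum_i\lambda_i\log q_i(b)$ cannot decrease $\chi_b$, by convexity of the exponential. By (5), $g_\ell(x,y)\ge g_{1-\ell}(x,y)$ when $x\ge y$ and $\ell\ge\frac12$. Hence $\chi_b$ has a maximizer $\lambda'$ on $\mathcal P_S$ with $\lambda'_b\ge\frac12$, and therefore with $\zeta_b(\lambda')\le1$.

By concavity, $\chi_b>\chi^*$ on the whole segment from $\lambda^*$ to $\lambda'$. By the choice of $\chi^*$, this segment misses $\Gamma_b$, and so it misses $\{\zeta_b=1\}$. It follows that $\zeta_b(\lambda^*)<1$ and $\lambda^*\in\Gamma_b^+$. The family is admissible.

Take $V$ from Lemma 3 with $c'=c_\flat$, and scale a leader to $p_a=1$. If the prudent agent always decides $a$, then $M_p(\lambda)\le1-\xi_n\sum_{b\ne a}\chi_b(\lambda)$, so (9) holds.

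Otherwise, $\Phi_a(N)$ is bounded away from zero because $\mathcal Y$ is finite. Take $b$ from Lemma 1. Applying (7) to the term $V_{\{a,b\}}\ge p_b$, and $\mathcal TV_T\le V_T$ to the other terms, gives
$$V-\mathcal TV\ge\gamma(1-\gamma)\,p_b\|Q_a^p-Q_b^p\|^2.$$
For large $n$, the right side exceeds a fixed positive constant, while $V\le\sum_Tw_{|T|}$. Since $\xi_n\to0$, (9) again holds for all large $n$, uniformly in $p$.

Iterating (9) and letting $\eta\to0$ gives the bound $c_\flat$. Lemma 6 gives the bound $c(0)$. □

**Proof of Corollary 1:** Condition (B) holds in both cases. The error probability of a prudent agent $n$ is
$$P_n=\frac1K\sum_h\int\Big(\sum_kp_k(h)\phi_k-\max_kp_k(h)\phi_k\Big),$$
where $h$ has length $n-1$. By (B) and (4), $P_n$ is within constant factors of $\varepsilon_{n-1}$. Moreover,
$$\mathbb P(\alpha_n\ne\theta)=\omega\xi_n+(1-\xi_n)P_n.$$
Take $\xi_n=\min(1,t/n)$, with $t>1/c(0)$ in the first case and $t>1/c_\flat$ in the second. Theorem 2 or Theorem 3 gives $P_n=o(1/n)$, so $\kappa\le\omega t$. This proves the upper bounds.

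Conversely, suppose that $\limsup n\,\mathbb P(\alpha_n\ne\theta)<\omega/c(0)$. Then $\xi_n\le t/n$ for large $n$, with some $t<1/c(0)$, and $\varepsilon_n=O(1/n)$. Theorem 1 forces $\Lambda_n\to\infty$. Lemma 6 now gives $\varepsilon_n\ge n^{-tc(0)-o(1)}$, a contradiction. □
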